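# On the Size of Separating Concepts for Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a concept must be to separate two non-bisimilar elements of a finite interpretation. The logics are the 32 extensions of $\mathcal{ALC}_{reg}$ by inverse roles, nominals, qualified number restrictions, the universal role and local reflexivity, for which Divroodi and Nguyen proved the Hennessy-Milner property. We measure concepts as syntax trees, count a number as one symbol, and allow the signature to grow with the number $n$ of bisimilarity classes. With qualified number restrictions, the worst-case size is $\Theta(\varphi^{n/2})$, where $\varphi$ is the golden ratio. With neither number restrictions nor inverse roles, it is $\Theta(2^n)$. For the remaining eight logics it is $\Omega(3^{n/3})$ and $O(28^{n/5})$, and so lies strictly between these two rates. We also construct interpretations of bounded degree over a fixed signature in which two elements are separable in $\mathcal{ALC}$, but only by exponentially large concepts, even when all the constructors are allowed together.

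## 1 Introduction

A description logic (DL) describes objects by concepts, and bisimulations determine which objects its concepts can tell apart. Divroodi and Nguyen [5] defined bisimulations for the logics $\mathcal L_\Phi$. Here $\mathcal L$ is $\mathcal{ALC}_{reg}$, the DL counterpart of propositional dynamic logic, and $\Phi$ is a set of features among $I$ (inverse roles), $O$ (nominals), $Q$ (qualified number restrictions), $U$ (the universal role) and $\mathtt{Self}$. By their Hennessy-Milner theorem, any two non-bisimilar elements of a finite interpretation are separated by a concept. In this paper we ask how small that concept can be made.

There are two reasons for asking this.

1. A separating concept is the output of concept learning with one positive and one negative example. A lower bound on its size therefore limits every learning method, including the bisimulation-based ones [10] surveyed in [5].

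2. Earlier work does not give the answer for these logics.
   - Figueira and Gorín [6] proved an exponential lower bound for separating formulas in basic modal logic. This is the closest earlier result. Wißmann, Milius and Schröder [13] gave another proof that formulas describing states can need exponential size. Neither proof covers counting, inverse roles or regular roles.
   - If equal subformulas are shared, polynomial size suffices [3, 13], also for $\mathcal{ALCQI}$ [7]. Sharing is known to make basic modal logic exponentially more succinct (see [4]).
   - Finding a smallest separating formula is NP-hard [7, 8].
   - Vinall-Smeeth [11] proved exponential gaps between the depth and the number of quantifiers needed to separate two structures in finite-variable first-order logic.

Let $\mathrm{sep}_\Phi(n)$ be the worst-case size of a smallest separating concept of $\mathcal L_\Phi$, over all finite signatures and all finite interpretations with at most $n$ bisimilarity classes (Definition 2.1). Let $f_1=f_2=1,\ f_3=2,\ldots$ be the Fibonacci numbers and let $\varphi=(1+\sqrt5)/2$.

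**Theorem 1.1.** *Let $n\ge 6$ and $\Phi\subseteq\{I,O,Q,U,\mathtt{Self}\}$.*

1. *If $Q\in\Phi$, then $f_{\lfloor n/2\rfloor}\le \mathrm{sep}_\Phi(n)\le 16\,\varphi^{n/2}$.*
2. *If $Q\notin\Phi$ and $I\in\Phi$, then $3^{\lfloor (n-5)/3\rfloor}\le \mathrm{sep}_\Phi(n)\le 128\cdot 28^{n/5}$.*
3. *If $Q\notin\Phi$ and $I\notin\Phi$, then $2^{n-3}\le \mathrm{sep}_\Phi(n)\le 2^{n+2}$.*

The bounds thus match up to a constant factor for 24 of the 32 logics. The base of the exponential is $\sqrt\varphi\approx1.272$ in the first case and $2$ in the third. In the second case we do not determine it, but place it between $1.44$ and $1.95$. The upper bound in the third case is the usual estimate for partition refinement. To our knowledge, the other five bounds are new.

The examples for Theorem 1.1 have $O(n)$ role names and domains of size polynomial in $n$. Theorem 5.1 gives an exponential lower bound, with a smaller base, for five role names and bounded degree. None of the examples has individual names, so nominals are of no use in them. Note that a named element is always separated from the others by its nominal.

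Section 2 fixes notation. Sections 3 and 4 prove the upper and the lower bounds of Theorem 1.1. Section 5 treats a fixed signature, Section 6 gives applications, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Logics and Bisimulations

The *basic roles* of $\mathcal L_\Phi$ are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$. We identify $(r^-)^-$ with $r$. The *atoms* are the concept names, the nominals $\{a\}$ if $O\in\Phi$, and the concepts $\exists r.\mathtt{Self}$ if $\mathtt{Self}\in\Phi$.

Roles are built from basic roles, the identity $\varepsilon$, tests $C?$ and (if $U\in\Phi$) the universal role $U$, using $\circ$, $\sqcup$ and $^*$. As in [5], inverses are pushed down to role names. Concepts are built from atoms, $\top$ and $\bot$, using $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$ and $\forall R.C$. If $Q\in\Phi$, we also allow ${\ge}k\,R.C$ and ${\le}k\,R.C$ for basic roles $R$. The semantics is the standard one. Forbidding $\varepsilon$, tests, $\circ$, $\sqcup$ and $^*$ in roles gives the logic $\mathcal{ALC}_\Phi$.

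All interpretations have a finite domain and a finite signature. We write $\deg_R(x,X)$ for the number of $R$-successors of $x$ in $X$, and put
$$\langle R\rangle X=\{x\mid \deg_R(x,X)>0\}.$$
A set *splits* $B$ if it contains some but not all elements of $B$. When we do linear algebra, we identify a set with its characteristic function and a concept with its extension.

We use two facts from [5].

- **(F1)** The largest $\mathcal L_\Phi$-auto-bisimulation of a finite interpretation relates two elements iff they satisfy the same concepts of $\mathcal L_\Phi$ [5, Sections 4 and 5]. We call the number of its classes the *index* of the interpretation.
- **(F2)** Suppose that no atom splits a block of a given partition. Suppose also that, for all blocks $B,F$ and basic roles $R$, the function $\deg_R(\cdot,F)$ is constant on $B$ (if $Q\in\Phi$), or $\langle R\rangle F$ does not split $B$ (if $Q\notin\Phi$). Then the partition gives an $\mathcal L_\Phi$-auto-bisimulation. This is immediate from the definition in [5, Section 3].

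**Definition 2.1 (Size, Weight, Separation).** The *size* $|C|$ is the number of nodes of the syntax tree of $C$, roles included. An atom, a basic role and a symbol ${\ge}k$ or ${\le}k$ are one node each. The *weight* $\|C\|\le|C|$ is the number of occurrences of concept names in $C$.

A concept *separates* $x$ from $y$ if it holds at $x$ and fails at $y$. The number $\mathrm{sep}_\Phi(n)$ is the least $s$ such that, in every interpretation of index at most $n$, any two non-bisimilar elements are separated by a concept of $\mathcal L_\Phi$ of size at most $s$. ∎

Our lower bounds hold for the weight, so they do not depend on the coding of numbers.

### 2.2 Roles as Languages

We have $\exists R.C\equiv\exists(R\circ C?).\top$, $\ C\sqcap D\equiv\exists(C?\circ D?).\top$ and $\top\equiv\exists\varepsilon.\top$. Together with the usual dualities, these rewrite any concept, without changing its weight, so that it is built from atoms by $\neg C$, ${\ge}k\,R.C$ and $\exists R.\top$. Inductions on concepts will use this form.

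View a role $R$ as a regular expression. Its letters are the basic roles, $U$, and the outermost test occurrences $C_1?,\ldots,C_k?$, where different occurrences count as different letters. Let $L(R)$ be its language, and read a word as the composition of its letters. If $V$ is the domain, then
$$\exists R.\top=\bigcup_{w\in L(R)}\langle w\rangle V,\qquad \|\exists R.\top\|=\sum_{i=1}^k\|C_i\|. \tag{1}$$
A word may use a test many times, although the test is paid for once. This is the main difficulty in proving lower bounds for regular roles.

**Lemma 2.2.** *If $\theta$ is a test letter and $\alpha\theta\beta\theta\gamma\in L(R)$, then $\alpha\theta\gamma\in L(R)$.*

*Proof.* Thompson's automaton for $R$ has only one transition labelled $\theta$. Delete the cycle between two uses of it. ∎

### 2.3 Templates

We specify our examples by a special kind of the QS-interpretations introduced in [5].

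**Definition 2.3 (Template).** A *template* $\mathcal G$ consists of a finite set $V$, a subset of $V$ for each concept name, and a *multiplicity function* $m_r:V\times V\to\mathbb N$ for each role name $r$. There are no individual names.

Put $m_{r^-}(x,y)=m_r(y,x)$. A basic role $R$ denotes $\{(x,y)\mid m_R(x,y)>0\}$, and number restrictions are evaluated using $\deg_R(x,X)=\sum_{y\in X}m_R(x,y)$. Each concept $\exists r.\mathtt{Self}$ denotes $\emptyset$. ∎

**Lemma 2.4.** *Let $N$ exceed all multiplicities of a template $\mathcal G$. There is an interpretation $\mathcal I$ with domain $V\times\mathbb Z_N$ such that $C^{\mathcal I}=C^{\mathcal G}\times\mathbb Z_N$ for every concept $C$ of every $\mathcal L_\Phi$.*

*Proof.* Put $A^{\mathcal I}=A^{\mathcal G}\times\mathbb Z_N$. Let $r$ connect $(x,i)$ to $(y,i+j)$ for $1\le j\le m_r(x,y)$. There are no loops. For each basic role $R$, the element $(x,i)$ has exactly $m_R(x,y)$ successors in $\{y\}\times\mathbb Z_N$. The assertion follows by induction on $C$, using (1). ∎

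By (F1), the index of $\mathcal I$ is at most $\#V$. It is therefore enough to prove lower bounds in templates.

## 3 Upper Bounds

In this section we fix an interpretation of index $n$.

### 3.1 The Case $Q\in\Phi$

Counting successors is a linear operation. Hence we need not count in every block of a partition, but only in the members of a linear basis. We use the basis of standard monomials, known from polynomial interpolation [9] and extremal set theory [1]. It is closed under taking subsets, so each conjunction that we use takes up further dimensions, of which there are only $n$.

**Theorem 3.1.** *If $Q\in\Phi$, then any two non-bisimilar elements are separated by a concept of $\mathcal{ALC}_\Phi$ of size at most $16\,\varphi^{n/2}$.*

*Proof.* We build a list $G_1,\ldots,G_m$ of concepts, starting from the empty list. For $\sigma\subseteq\{1,\ldots,m\}$, let $G_\sigma$ be the conjunction of the $G_i$ with $i\in\sigma$, where $G_\emptyset=\top$. The rational span $\mathcal B$ of the $G_\sigma$ consists of the functions that are constant on the blocks of the partition induced by the list. By (F1), $\dim\mathcal B\le n$.

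Order the sets $\sigma$ by their *code* $\sum_{i\in\sigma}2^i$. Call $\sigma$ *standard* if $G_\sigma$ is not a linear combination of the $G_\rho$ with smaller code. The standard sets give a basis of $\mathcal B$, and they stay standard when the list is extended.

Every subset $\tau$ of a standard set $\sigma$ is standard. Otherwise, express $G_\tau$ through sets $\rho$ of smaller code and multiply by $G_{\sigma\setminus\tau}$. This expresses $G_\sigma$ through the sets $\rho\cup(\sigma\setminus\tau)$, whose codes are smaller than that of $\sigma$.

As long as possible, append to the list a concept outside $\mathcal B$ that is either an atom or of the form ${\ge}k\,R.G_\sigma$ with $\sigma$ standard. Each step increases $\dim\mathcal B$, so the process stops. Every singleton $\{i\}$ is standard.

At the end, all atoms lie in $\mathcal B$. For standard $\sigma$ and basic $R$, so does the function
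$$\deg_R(\cdot,G_\sigma)=\sum_{k\ge1}({\ge}k\,R.G_\sigma).$$
By linearity, $\deg_R(\cdot,F)\in\mathcal B$ for each block $F$. By (F2), any two non-bisimilar elements are then separated by some $G_i$ or $\neg G_i$.

It remains to bound the sizes. List the standard sets by increasing code as $\sigma_0=\emptyset,\sigma_1,\ldots$; there are at most $n$ of them. Put
$$w(\sigma)=\sum_{i\in\sigma}(|G_i|+1),\qquad W_p=\max_{q\le p}w(\sigma_q).$$

If $\sigma_p=\{i\}$, then $G_i$ is an atom or is formed from an earlier standard set. Hence
$$W_p\le W_{p-1}+4. \tag{2}$$

If $\#\sigma_p\ge2$, let $i=\max\sigma_p$, and write $\{i\}=\sigma_q$ and $\sigma_p\setminus\{i\}=\sigma_l$. Then $1\le l<q<p$. There are three cases, in each of which we apply (2) to the singletons involved.

- Case $\#\sigma_p\ge3$. At least two subsets of $\sigma_p$ lie strictly between $\sigma_q$ and $\sigma_p$ in the order. Thus $q\le p-3$ and $w(\sigma_p)\le 2W_{p-4}+4$.
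- Case $\#\sigma_p=2$ and $l\le p-3$. Then $w(\sigma_p)\le W_{p-4}+W_{p-2}+8$.
- Case $\#\sigma_p=2$ and $l=p-2$. Both $\sigma_{p-2}$ and $\sigma_{p-1}$ are singletons, so $w(\sigma_p)\le 2W_{p-3}+12$.

Let $a=\sqrt\varphi$. We have $a>5/4$, $\ a^3>2$ and $a^4=a^2+1$. Starting from $W_0=0$, the four inequalities above give $W_p\le16a^p-12$ by induction. Therefore $|G_i|+1\le16a^n$ for all $i$. ∎

### 3.2 The Case $Q\notin\Phi$

For $1\le j\le n$, let $g(j)$ be the least $s$ such that the domain can be partitioned into at least $j$ blocks, each defined by a concept $C$ with $|C|+7\le s$. Thus $g(1)=8$. The constant 7 is chosen so that $|C|+7$ is subadditive in $C$ and $D$ for each of the constructions
$$C\sqcap(\neg)D,\qquad C\sqcap(\neg)\exists R.D,\qquad C\sqcap\forall R.\exists R^-.D,\qquad C\sqcap\forall(\varepsilon\sqcup R^-).\exists R.D, \tag{3}$$
where $R$ is basic and $(\neg)$ is an optional negation.

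A partition into $n$ definable blocks is the partition into bisimilarity classes. Hence $g(n)$ bounds the size of separating concepts.

**Proposition 3.2.** *If $Q\notin\Phi$, then $g(j+1)\le2g(j)$ for $j<n$. Hence $g(n)\le2^{n+2}$. This also holds for $\mathcal{ALC}_\Phi$.*

*Proof.* Take a partition witnessing $g(j)$. We may assume that it has exactly $j$ blocks. As $j<n$, it does not give an auto-bisimulation. By (F2), some block is split by an atom or by a set $\langle R\rangle F$, with $R$ basic and $F$ a block. Split that block, using (3). ∎

With inverse roles, five consecutive splits cannot all double the size.

**Theorem 3.3.** *If $Q\notin\Phi$ and $I\in\Phi$, then $g(j+5)\le28\,g(j)$ for $j+5\le n$. Hence $g(n)\le128\cdot28^{n/5}$.*

*Proof.* Suppose $g(j+5)>28\,g(j)$. The *price* of a definable set is the least value of $(|C|+7)/g(j)$ over its definitions $C$. Prices are subadditive under (3), and atoms have price at most 1. Proposition 3.2 gives:

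> $(*)$ For $i\le5$, there is no partition into at least $j+i$ blocks that all have price at most $\frac78\cdot2^i$.

In particular, a partition $\mathbb P_0$ witnessing $g(j)$ has exactly $j$ blocks. For $i=0,\ldots,4$, obtain $\mathbb P_{i+1}$ by splitting one block $X_i\in\mathbb P_i$ as in Proposition 3.2. The blocks of $\mathbb P_i$ have price at most $2^i$.

Call a set *$i$-cheap* if its price is at most $\frac34\cdot2^i$. For $i\ge1$, all blocks of $\mathbb P_i$ other than the two parts of $X_{i-1}$ are $i$-cheap. We make four observations, in which $R$ is any basic role.

**(a)** *Let $1\le i\le4$ and $B\in\mathbb P_i$. No atom splits $B$. If $F$ has price at most $2^i$ and $\langle R\rangle F$ splits $B$, then neither $B$ nor $F$ is $i$-cheap.*

Otherwise this split contradicts $(*)$ for $i+1$. It follows that $X_i$ is not $i$-cheap, so it is a part of $X_{i-1}$. Let $Y_i=X_{i-1}\setminus X_i$ be the other part.

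**(b)** *If $1\le i\le3$ and $F\in\mathbb P_i$, then $\langle R\rangle F$ is a union of blocks of $\mathbb P_{i+1}$.*

This follows from (a), since $F$ is $(i+1)$-cheap.

**(c)** *Let $1\le i\le3$. Then $Y_{i+1}$ is $(i+1)$-cheap. If $F\in\mathbb P_i$ and $D=\langle R\rangle F$ splits $X_i$, then $X_{i+1}$ and $Y_i$ lie on the same side of $D$.*

Such a set $D$ exists by the choice of $X_i$. By (b), it separates $X_{i+1}$ from $Y_{i+1}$ and does not split $Y_i$. The part of $X_i$ on the side opposite to $Y_i$ equals $X_{i-1}\cap D$ or $X_{i-1}\setminus D$. Its price is at most $2^{i-1}+2^i$. It is therefore $(i+1)$-cheap and must be $Y_{i+1}$.

**(d)** *For $i\in\{2,3\}$, we have $X_i\cap\langle R\rangle X_i\ne X_{i+1}$.*

Suppose equality holds. The set $\langle R\rangle X_{i-1}$ meets $X_i$, so it contains $X_i$ by (b). The elements of $Y_{i+1}$ have no $R$-successors in $X_i$, so they have some in $Y_i$. Thus $\langle R^-\rangle Y_{i+1}$ meets $Y_i$. As $Y_i$ is $(i+1)$-cheap, (a) gives $Y_i\subseteq\langle R^-\rangle Y_{i+1}$. Writing sets in place of their definitions, we obtain
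$$X_{i+1}=X_{i-1}\sqcap\forall(\varepsilon\sqcup R^-).\exists R.X_i .$$
Indeed, $X_{i+1}$ is contained in the right-hand side, the $\varepsilon$-branch excludes $Y_{i+1}$, and the $R^-$-branch excludes $Y_i$. So $X_{i+1}$ is $(i+1)$-cheap, contrary to (a).

We now derive a contradiction. By (a) and (c), the set used to split $X_3$ has the form $\langle R\rangle X_3$. By (b), (d) and (c),
$$X_2\cap\langle R\rangle X_3=Y_4 .$$
The set $\langle R\rangle X_2$ contains $X_3$ by (b), and then also $Y_3$ by (b) and (d). Hence the elements of $Y_3$ have $R$-successors in $Y_3$ and none in $X_3$.

Let $E=\langle R^-\rangle Y_3$. Since $Y_3$ is 3-cheap, $E$ is a union of blocks of $\mathbb P_3$. It contains $Y_3$ and is disjoint from $X_3$.

Let $B\ne X_2$ be a block of $\mathbb P_2$ that contains an $R$-successor of an element of $X_3$. Since $B$ is 2-cheap, (a) gives $X_2\subseteq\langle R\rangle B$. Thus $E$ meets $B$, and so contains it.

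Consequently, an element of $X_3$ has all its $R$-successors in $E$ iff it has none in $X_3$. That is,
$$X_4=X_3\sqcap\forall R.\exists R^-.Y_3 .$$
The price of $X_4$ is thus at most $8+6=14$. The other blocks of $\mathbb P_4$ have price at most 12. This contradicts $(*)$ for $i=4$.

The bound on $g(n)$ follows from $g(1)=8$ and at most four applications of Proposition 3.2. ∎

## 4 Lower Bounds

In each case we assign a number to sets of elements and show that the number assigned to a concept is at most its weight. This adapts the method of formal complexity measures for Boolean formulas (see [12]).

### 4.1 The Case $Q\in\Phi$

**Theorem 4.1.** *For each $T\ge3$, there is an interpretation with $O(T^5)$ elements, of index at most $2T$ for every $\Phi$, with the following property. Two of its elements are separable in $\mathcal{ALC}_Q$, but every concept of $\mathcal L_{IOQU\mathtt{Self}}$ separating them has weight at least $f_T$.*

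*Proof.* Put $h_t=T+2-t$. Let $V$ be the disjoint union of $\{z\}$ and sets $B_1,\ldots,B_T$ with $\#B_t=h_t$. For $t<T$, choose a two-element subset $P_t\subset B_t$. Define
$$D_1=B_1,\qquad D_t=P_{t-1}\cup B_t\ \ (t\ge2),\qquad Z_t=\{z\}\cup B_{t+1}\cup\dots\cup B_T .$$
Then $\#Z_t=h_t(h_t-1)/2$. Also, $D_t\cap D_{t+1}=P_t$, and $D_s\cap D_t=\emptyset$ when $|s-t|\ge2$.

*Ranks.* The $2T$ sets $\{z\}$, $B_T$, $P_t$ and $B_t\setminus P_t$ (for $t<T$) partition $V$. Call them *cells*. The functions $1$, $D_t$ and $P_t$ form a basis of the functions that are constant on cells. Give them the ranks
$$\mathrm{rk}(1)=0,\qquad \mathrm{rk}(D_t)=f_t,\qquad \mathrm{rk}(P_t)=f_{t+2}.$$
The rank of a linear combination is the largest rank that occurs in it, and $\mathrm{rk}(0)=0$.

A product of two basis functions is zero or a basis function. Since $f_{t+2}=f_t+f_{t+1}$, the rank of a product is at most the sum of the ranks. Every Boolean function is a multilinear polynomial. Hence:

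> $(\dagger)$ A Boolean combination of unions of cells $X_1,\ldots,X_k$ has rank at most $\sum_i\mathrm{rk}(X_i)$.

Note also that $B_t$ and $Z_t$ have rank at most $f_{t+1}$.

*The template.* For $1\le t\le T-2$, let
$$u_t=h_{t+1}D_{t+2}-2Z_t .$$
Writing $h=h_t$ and $\kappa=2(h-1)(h-2)>0$, let $v_t$ be given by the following table, and be zero elsewhere.

| Set | $P_t$ | $B_t\setminus P_t$ | $B_{t+1}$ | $Z_{t+1}$ |
|---|---|---|---|---|
| Value of $v_t$ | $(h-1)(h-2)$ | $-2(h-1)$ | $-2(h-2)$ | $4$ |
| Sum of $v_t$ over the set | $\kappa$ | $-\kappa$ | $-\kappa$ | $\kappa$ |

These functions have two properties.

(i) *Both are orthogonal to every function of rank less than $f_{t+2}$.* The basis functions of such rank are $1$, the $D_s$ with $s\le t+1$, and the $P_s$ with $s<t$. Each is constant on $B_{t+1}$ and on $Z_{t+1}$. The function $u_t$ sums to zero on each of these two sets and vanishes elsewhere. On the four sets of the table, each of these basis functions takes the values $(1,1,1,1)$, $(1,1,0,0)$, $(1,0,1,0)$ or $(0,0,0,0)$. So it is orthogonal to $v_t$ as well.

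(ii) *Every union of level sets of $u_t$, or of $v_t$, has rank at most $f_{t+2}$.* For $u_t$, such a union is a linear combination of $1$, $Z_t$ and $D_{t+2}$, because $D_{t+2}\subseteq Z_t$. For $v_t$, it is a linear combination of $1$ and the four sets of the table.

Interpret two concept names $A_1,A_2$ as $D_1,D_2$. With $M=(T+1)^3$, put
$$m_{r_t}(x,y)=M+u_t(x)\,v_t(y)\qquad(1\le t\le T-2).$$
Since $|u_t|\le T$ and $|v_t|\le(T+1)^2$, all multiplicities lie strictly between $0$ and $2M$.

*Every concept $C$ is a union of cells with $\mathrm{rk}(C)\le\|C\|$.* We use induction on $C$. Atoms and negation are clear.

- Case $C=\exists R.\top$. All multiplicities are positive, so each basic role denotes $V\times V$. Each set $\langle w\rangle V$ in (1) is therefore empty or an intersection of tests. Thus $C$ is a Boolean combination of the tests, and $(\dagger)$ applies.
- Case $C=({\ge}k\,R.C')$, where $C'$ denotes $X$ and $R\in\{r_t,r_t^-\}$. We have
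$$\deg_{r_t}(x,X)=M\cdot\#X+u_t(x)\sum_{y\in X}v_t(y).$$
The same holds for $r_t^-$ with $u_t$ and $v_t$ exchanged. If $\mathrm{rk}(X)<f_{t+2}$, then $C$ is $\emptyset$ or $V$ by (i). Otherwise $\mathrm{rk}(C)\le f_{t+2}\le\mathrm{rk}(X)$ by (ii).

*The two elements.* Take $x\in B_T$. The only basis function that differs at $x$ and $z$ is $D_T$. So every concept separating them has weight at least $f_T$.

On the other hand, let $C_1=A_1$, $C_2=A_2$ and
$$C_{t+2}={\ge}(2M+1)\,r_t.(C_t\sqcap C_{t+1}).$$
Since $u_t$ is positive exactly on $D_{t+2}$, induction shows that $C_t$ defines $D_t$. Hence $C_T$ separates $x$ from $z$.

Finally, apply Lemma 2.4 with $N=2M$. As $\#V=O(T^2)$, the domain has $O(T^5)$ elements. No concept splits a cell, so the index is at most $2T$. ∎

### 4.2 The Case $Q\notin\Phi$

**Definition 4.2 (Cost).** Fix a template, an element $z\in V$, and a family of subsets of $V\setminus\{z\}$ that covers $V\setminus\{z\}$. Its members are called *pieces*, and each has a positive *value*. If $z\notin X$, the *cost* $c(X)$ is the least total value of pieces covering $X$. If $z\in X$, put $c(X)=c(V\setminus X)$. ∎

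Thus we pay for covering the elements that $X$ distinguishes from $z$. Complements have equal cost, and $c(X\cap Y)\le c(X)+c(Y)$.

**Lemma 4.3.** *Let $Q\notin\Phi$. Consider the following conditions, where $R$ ranges over the basic roles of $\mathcal L_\Phi$ and $X$ over the subsets of $V$.*

1. *Each concept name has cost at most 1.*
2. *$c(\langle R\rangle X)\le c(X)$.*
3. *The element $z$ is its own $R$-successor. If $z\notin\langle R\rangle X$, then every union of pieces containing $X$ contains $\langle R\rangle X$.*

*Conditions 1 and 2 imply $c(C)\le\|C\|$ for all concepts $C$ of $\mathcal{ALC}_\Phi$. All three imply it for all concepts of $\mathcal L_\Phi$.*

*Proof.* The role $U$ always satisfies conditions 2 and 3. The first assertion is a direct induction.

For the second, we need only consider $K=\exists R.\top$. Call a test of $R$ *positive* if it holds at $z$, and *negative* otherwise. Let $c^+$ and $c^-$ be the sums of the costs of the positive and of the negative tests. We show that $c(K)\le c^++c^-$.

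Choose a cheapest cover of each negative test, and let $Y$ be the union of all the pieces used. Every subset of $Y$ has cost at most $c^-$. We claim that, for every word $w$,
$$z\notin\langle w\rangle V\quad\Longrightarrow\quad\langle w\rangle V\subseteq Y. \tag{4}$$
This is vacuous for the empty word. Let $w=\theta w'$ and $z\notin\langle w\rangle V$. If $\theta$ is a negative test, the inclusion is clear. Otherwise $z\notin\langle w'\rangle V$, so $\langle w'\rangle V\subseteq Y$ by induction. For a positive test this suffices, and for a role letter we apply condition 3.

If $z\notin K$, then $K\subseteq Y$ by (1) and (4), and we are done.

Suppose $z\in K$, and take a shortest $w\in L(R)$ with $z\in\langle w\rangle V$. Write $w=\alpha\beta$, where $\beta$ is the longest suffix with $z\notin\langle\beta\rangle V$. If there is no such suffix, let $\beta$ be empty. Either way, $c(\langle\beta\rangle V)\le c^-$.

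Every suffix $\delta$ longer than $\beta$ has $z\in\langle\delta\rangle V$. Hence all tests in $\alpha$ are positive.

No test letter occurs twice in $\alpha$. Otherwise $w=\alpha_1\theta\alpha_2\theta\gamma$ with both occurrences in $\alpha$. Then $z\in\langle\theta\gamma\rangle V$, and $\alpha_1$ can be traversed while staying at $z$. By Lemma 2.2, the word $\alpha_1\theta\gamma$ contradicts the choice of $w$.

Now apply the letters of $\alpha$ to $\langle\beta\rangle V$, from right to left. Role letters do not increase the cost, and each positive test adds its cost at most once. Thus $c(\langle w\rangle V)\le c^++c^-$. Since $z\in\langle w\rangle V\subseteq K$, we have $c(K)\le c(\langle w\rangle V)$. ∎

In the next two templates all multiplicities are 0 or 1. We say that $r$ *omits* $D\times F$ if it denotes $(V\times V)\setminus(D\times F)$. In that case
$$\langle r\rangle X=V\setminus D\ \text{ if }\ \emptyset\ne X\subseteq F,\qquad \langle r^-\rangle X=V\setminus F\ \text{ if }\ \emptyset\ne X\subseteq D. \tag{5}$$
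For all other $X$ these sets are $\emptyset$ or $V$. We will always have $z\notin D$, so $z$ has all loops. Conditions 2 and 3 therefore need checking only in the situations of (5).

**Theorem 4.4.** *For each $n\ge3$, there is an interpretation with $2n$ elements, of index at most $n$ for every $\Phi$, with the following property. Two of its elements are separable in $\mathcal{ALC}$, but every concept of $\mathcal L_{OU\mathtt{Self}}$ or of $\mathcal{ALC}_{IOU\mathtt{Self}}$ separating them has weight at least $2^{n-3}$.*

*Proof.* Let $V=\{z,x_0,\ldots,x_{n-2}\}$ and let $A$ denote $\{x_0\}$. For $1\le t\le n-2$, put $E_t=\{x_0,\ldots,x_{t-1}\}$ and let $r_t$ omit $\{x_t\}\times(V\setminus E_t)$. Since $\forall r_t.E_t=\{x_t\}$, every $\{x_t\}$ is definable in $\mathcal{ALC}$.

The pieces are $\{x_0\}$, of value 1, and $\{x_t\}$, of value $2^{t-1}$ for $t\ge1$. Thus $c(E_t)=2^{t-1}$.

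Let $\emptyset\ne X\subseteq V\setminus E_t$. If $z\in X$, then $c(X)\ge c(E_t)$. Otherwise $X$ contains some $x_s$ with $s\ge t$. In both cases $c(X)\ge2^{t-1}=c(\langle r_t\rangle X)$. Moreover, $z\in\langle r_t\rangle X$. So $r_t$ satisfies conditions 2 and 3.

The role $r_t^-$ satisfies condition 2, because $\langle r_t^-\rangle\{x_t\}=E_t$.

A set separating $x_{n-2}$ from $z$ has cost at least $2^{n-3}$. Apply Lemma 4.3, and then Lemma 2.4 with $N=2$. ∎

This example becomes easy when inverse roles and role union are both allowed, since $E_{t+1}=\exists(\varepsilon\sqcup r_t^-).\forall r_t.E_t$. The next one withstands that combination.

**Theorem 4.5.** *For each $T\ge1$, there is an interpretation with $6T+4$ elements, of index at most $3T+2$ for every $\Phi$, with the following property. Two of its elements are separable in $\mathcal{ALC}$, but every concept of $\mathcal L_{IOU\mathtt{Self}}$ separating them has weight at least $3^{T-1}$.*

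*Proof.* Let $V$ consist of $z$, $x_0$, and three elements $y_t,x_t^1,x_t^2$ of each *level* $t=1,\ldots,T$. Let $A$ denote $\{x_0\}$. Let $E_t$ consist of $x_0$ and the elements of levels below $t$.

The role $r_t$ omits $\{y_t\}\times(V\setminus E_t)$. For $l=1,2$, the role $s_{t,l}$ omits $\{x_t^l\}\times\{y_t\}$. Then $\{y_t\}=\forall r_t.E_t$ and $\{x_t^l\}=V\setminus\langle s_{t,l}\rangle\{y_t\}$. So these singletons are definable in $\mathcal{ALC}$.

The set $\{x_0\}$ is a piece of value 1. The pieces of level $t$ are $E_t\cup\{y_t\}$, $\{x_t^1\}$ and $\{x_t^2\}$, each of value $3^{t-1}$. Thus each element of level $t$ has cost $3^{t-1}$.

We also have $c(E_t)=3^{t-1}$. This is clear for $t=1$. For $t>1$, a cover of $E_t$ uses either a piece of level at least $t$ or all three pieces of level $t-1$.

We check the situations of (5).

- For $r_t$, argue as in Theorem 4.4.
- The roles $s_{t,l}$ and $s_{t,l}^-$ turn a singleton of level $t$ into the complement of another one. The result has the same cost and contains $z$.
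- We have $\langle r_t^-\rangle\{y_t\}=E_t$. The cost is unchanged, and every piece containing $y_t$ contains $E_t$.

A set separating $y_T$ from $z$ has cost at least $3^{T-1}$. Apply Lemma 4.3, and then Lemma 2.4 with $N=2$. ∎

*Proof of Theorem 1.1.* Assertion 1 follows from Theorems 3.1 and 4.1 with $T=\lfloor n/2\rfloor$. Assertion 2 follows from Theorems 3.3 and 4.5 with $T=\lfloor(n-2)/3\rfloor$. Assertion 3 follows from Proposition 3.2 and Theorem 4.4. ∎

## 5 Bounded Degree and a Fixed Signature

The examples of Section 4 are dense and have many role names. Moreover, the elements in Theorem 4.1 cannot be separated without counting. The following family has none of these drawbacks.

**Theorem 5.1.** *For each $T\ge1$, there is an interpretation with $48T+16$ elements, one concept name and five role names such that:*

1. *every element has at most 12 successors for each role name and each inverse of a role name;*
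2. *two of the elements are separated by an $\mathcal{ALC}$ concept with $O(T)$ distinct subconcepts;*
3. *every concept of $\mathcal L_{IOQU\mathtt{Self}}$ separating these two elements has weight at least $2^{T-1}$.*

The template consists of four-element *layers*. Level 0 has one layer $P_0$. Each level $t=1,\ldots,T$ has three layers $M_t^1$, $M_t^2$ and $P_t$. Each $P_t$ is a copy of $\{0,1\}^2$, with elements written $b_1b_2$. Each $M_t^i$ is a copy of $\{g,y_1,y_2,z\}$. The concept name $A$ denotes $\{01,10\}\subseteq P_0$.

Each role is a union of *links*. A link from a layer $L$ to a layer $L'$ is given by sets $D\subseteq L$ and $F\subseteq L'$ and by four multiplicities, which apply on
$$D\times F,\quad D\times(L'\setminus F),\quad (L\setminus D)\times F,\quad (L\setminus D)\times(L'\setminus F),$$
respectively. For $1\le t\le T$ and $i,l\in\{1,2\}$, the links are as follows. All other multiplicities are zero.

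| Role | $L$ | $L'$ | $D$ | $F$ | Multiplicities |
|---|---|---|---|---|---|
| $e$ | $M_t^i$ | $P_{t-1}$ | $\{g\}$ | $\{01,10\}$ | $0,3,2,1$ |
| $r_l$ | $M_t^i$ | $M_t^i$ | $\{y_l\}$ | $\{g\}$ | $0,3,3,2$ |
| $s_i$ | $P_t$ | $M_t^i$ | $\{b_1b_2\mid b_i=1\}$ | $\{z\}$ | $0,2,3,1$ |

Within each link, all row sums and column sums are equal. They are 6, 9 and 6, respectively.

As in the parity gadgets of Cai, Fürer and Immerman [2], the next level is affected only by a set that depends on both bits of $P_t$. The layers $M_t^i$ ensure that one large subconcept cannot supply both bits, even if it is reused under a star.

**Definition 5.2 (Flat and Tame Sets).** A set is *$t$-flat* if it splits no layer of level at least $t$. For $1\le t\le T$, a set $X$ is *$t$-tame* if it is $(t+1)$-flat and there are *parameters* $i,l\in\{1,2\}$ such that:

- membership of $b_1b_2\in P_t$ in $X$ depends only on $b_i$;
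- $X$ contains both or neither of the elements $z$ and $y_l$ of $M_t^{3-i}$.

A set is *0-tame* if it is 0-flat. ∎

Complements of $t$-tame sets are $t$-tame. Every $(t-1)$-tame set is $t$-flat, and every $t$-flat set is $t$-tame.

**Lemma 5.3.** *Let $t\ge1$, let $X$ be $t$-tame and let $R$ be a basic role. Then each set $\{x\mid\deg_R(x,X)\ge k\}$ is $t$-tame.*

*Proof.* Let $d=\deg_R(\cdot,X)$. A link contributes a constant to $d$ on a layer if $X$ does not split the layer at its other end.

For layers above level $t$, this leaves only the $e$-links into $P_t$. The set $X\cap P_t$ depends on one bit, so it has equally many elements inside and outside $\{01,10\}$. Since $0+3=2+1$, these links also contribute a constant. Thus $d$ is constant on every layer above level $t$.

On level $t$ we have the following.

- For $R=e^-$, the function $d$ is constant on each layer.
- For $R\in\{e,r_1,r_2,r_1^-,r_2^-\}$, it is constant on $P_t$. On each $M_t^i$, it takes the same value at $z$ and at one of $y_1,y_2$.
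- For $R\in\{s_i,s_i^-\}$, it is constant on $M_t^{3-i}$, and on $P_t$ it depends only on $b_i$.

In each case suitable parameters exist. ∎

**Lemma 5.4.** *Let $t\ge1$. Suppose that all tests of $R$ are $t$-flat, except possibly for one that is $t$-tame. Then $\exists R.\top$ is $t$-tame.*

*Proof.* Let $X$ be the exceptional test, or $V$ if there is none, and let $i,l$ be its parameters. Put $j=3-i$ and $M=M_t^j$. In this proof, $g,y_1,y_2,z$ are the elements of $M$.

Let $\mathcal K$ be the family of $(t+1)$-flat sets $K$ that depend only on $b_i$ on $P_t$ and satisfy the condition of the relevant case below.

- Case $z\in X$: the set $K\cap M$ is empty or contains both $z$ and $y_l$.
- Case $z\notin X$: the set $K$ contains neither $z$ nor $y_l$, or it contains $z$ and at least one of $y_1,y_2$.

The members of $\mathcal K$ are $t$-tame, and none has $K\cap M=\{z\}$. The family contains $\emptyset$ and $V$. It is closed under unions, under intersection with $t$-flat sets, and under intersection with $X$. By (1), it remains to show that $\langle S\rangle K\in\mathcal K$ for $K\in\mathcal K$ and basic roles $S$.

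By Lemma 5.3, $\langle S\rangle K$ is $(t+1)$-flat. On level $t$ we use (5) within each link.

On $P_t$, only $e^-$, $s_i$ and $s_j$ contribute. The set $\langle e^-\rangle K$ does not split $P_t$. The set $\langle s_i\rangle K$ depends only on $b_i$ there. The set $\langle s_j\rangle K$ does not split $P_t$, because $K\cap M\ne\{z\}$.

On $M$, the set $\langle S\rangle K\cap M$ is $\emptyset$ or $M$, with the following possible exceptions.

- For $S\in\{e,r_1^-,r_2^-\}$, it may be $M\setminus\{g\}$. This is allowed in both cases.
- For $S=r_k$, it is $M\setminus\{y_k\}$ when $K\cap M=\{g\}$. That can happen only in the case $z\notin X$, where the result is allowed.
- For $S=s_j^-$, it would be $M\setminus\{z\}$ if $K\cap P_t$ were a non-empty subset of $\{b_1b_2\mid b_j=1\}$. This is impossible, as $K\cap P_t$ depends only on $b_i$. ∎

*Proof of Theorem 5.1.* We show that, for $0\le t\le T$, every concept of weight less than $2^t$ is $t$-tame. We use induction on $t$.

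A concept of weight 0 is 0-flat, since the row and column sums of each link are constant.

For $t\ge1$, use induction on the concept. Atoms are 1-flat, negation preserves tameness, and Lemma 5.3 handles number restrictions. In $\exists R.\top$, at most one test has weight at least $2^{t-1}$, and that test is $t$-tame. The other tests are $(t-1)$-tame and hence $t$-flat. So Lemma 5.4 applies.

In particular, no concept of weight less than $2^{T-1}$ splits $P_T$.

Now let $C_0=A$, and for $t\ge1$ define
$$G_t=\neg\exists e.C_{t-1},\qquad H_t=\neg G_t\sqcap\exists r_1.G_t\sqcap\exists r_2.G_t,$$
$$C_t=(\exists s_1.H_t\sqcap\neg\exists s_2.H_t)\sqcup(\neg\exists s_1.H_t\sqcap\exists s_2.H_t).$$
Suppose $C_{t-1}$ selects $\{01,10\}$ in $P_{t-1}$. Then, in both layers $M_t^i$, the concept $G_t$ selects $\{g\}$ and $H_t$ selects $\{z\}$. In $P_t$, the concept $\exists s_i.H_t$ selects the elements with $b_i=0$. So $C_t$ selects $\{01,10\}$ in $P_t$. Thus $C_T$ separates $01$ from $00$ in $P_T$.

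Apply Lemma 2.4 with $N=4$. The domain has $4(12T+4)$ elements, and the degree bound follows from the row and column sums. ∎

## 6 Applications

### 6.1 Comparing the Succinctness of Description Logics

Without regular roles, the growth rate is determined for all 32 sets of features.

**Corollary 6.1.** *For $\mathcal{ALC}_\Phi$, over arbitrary finite signatures and interpretations of index at most $n$, the worst-case size of a smallest separating concept is $\Theta(\varphi^{n/2})$ if $Q\in\Phi$, and $\Theta(2^n)$ otherwise.*

This follows from Theorems 3.1, 4.1 and 4.4 and Proposition 3.2. In the absence of counting, therefore, inverse roles and regular roles lower the base together, although neither does so alone.

**Corollary 6.2.** *Over a fixed signature, there are concepts defined by acyclic $\mathcal{ALC}$ TBoxes of size $O(T)$ whose unfoldings have no equivalent of size less than $2^{T-1}$ in $\mathcal L_{IOQU\mathtt{Self}}$.*

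*Proof.* Introduce a name for each of the concepts $G_t$, $H_t$ and $C_t$ of Section 5. Any concept equivalent to $C_T$ separates the two elements of Theorem 5.1. ∎

### 6.2 Concept Learning in Description Logics

In Setting 3 of [5], a learner receives an interpretation together with positive and negative named examples. It must return a concept that holds at the positive examples and fails at the negative ones.

Suppose $O\notin\Phi$. Naming two elements then changes neither the concepts nor the index. Hence all our lower bounds apply to this task, already with one example of each kind. They hold for every learner that outputs concepts as syntax trees, whatever selectors and simplifications it uses.

Theorem 3.1 also gives a guarantee for any number of examples.

**Corollary 6.3.** *If $Q\in\Phi$, then every union of bisimilarity classes of an interpretation of index $n$ is defined by a concept of $\mathcal{ALC}_\Phi$ of size $O(n\,\varphi^{n/2})$.*

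*Proof.* In the proof of Theorem 3.1, each class is a conjunction of the $G_i$ and their negations. The singletons $\{i\}$ occupy distinct positions $p<n$. So this conjunction has size $O\big(\sum_{p<n}\varphi^{p/2}\big)=O(\varphi^{n/2})$. Take a disjunction of at most $n$ such conjunctions. ∎

## 7 Conclusions

We have given a quantitative form of the Hennessy-Milner property for finite interpretations in the logics of [5].

- Over unrestricted finite signatures, the worst-case size in terms of the index is $\Theta(\varphi^{n/2})$ for the sixteen logics with counting.
- In the same setting, it is $\Theta(2^n)$ for the eight logics with neither counting nor inverse roles. The remaining eight lie strictly between these rates.
- For a fixed signature and bounded degree, exponential size remains necessary in all 32 logics, even for elements that $\mathcal{ALC}$ can separate.

We leave open the exact base for the logics with inverse roles and without counting, and the exact bases over a fixed signature.
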